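\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\Res}{Res}

\title{Differential transcendence of the Fyodorov--Le Doussal moments of the position of the maximum, for non-negative integer edge charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fyodorov and Le Doussal predicted all moments of the position of the extremum of three log-correlated processes on an interval, by continuing the moments of the Jacobi ensemble to zero particles and Dyson index $-2$. Their $k$-th moment is a sum over the partitions of $k$, and they asked for a generating function. We prove that, when the two edge charges are non-negative integers, neither the ordinary nor the exponential generating function of the predicted moments satisfies any algebraic differential equation. This covers their predictions for the GUE characteristic polynomial and for fractional Brownian motion with Hurst index zero. In these cases there is no Harer--Zagier recursion and no Painlev\'e equation, although a third-order linear equation exists at Dyson index $+2$. For such charges, generating functions with distinct total charges are moreover differentially independent. The proof uses the large primes in the denominators of the moments to define a derivation on Laurent series, whose iterates produce poles of quadratically growing order. We also determine the exact common denominator of the first $k$ moments as functions of the charges, and extend the differential transcendence to generic charges and temperatures.
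\end{abstract}

\tableofcontents

\section{Introduction}

Several one-dimensional Gaussian processes with logarithmic correlations have exactly solvable extreme value statistics. The freezing scenario \cite{CLD} led to explicit laws for the \emph{value} of the maximum on the circle \cite{FB} and on the interval \cite{FLDR}. The second law is expressed through Barnes functions, and the underlying formula for multiplicative chaos was proved in \cite{RZ}.

The \emph{position} of the maximum was studied by Fyodorov and Le Doussal \cite{FLD}. They wrote the moments of the eigenvalue density of the $n$-particle Jacobi ensemble as sums over partitions, a formula also found in \cite{MR}. They then continued these sums to $n=0$ and Dyson index $-2$. The resulting numbers are their predictions for the moments of the position, in three models: the GUE characteristic polynomial, a log-correlated potential with charges at the edges, and fractional Brownian motion with Hurst index zero. Their paper ends with the problem of turning these moments into a generating function.

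Experience with positive Dyson index suggests that this should be possible. The moments of the classical unitary ensembles obey short recursions of Harer--Zagier type \cite{HZ,Led,CMOS}. Rahman and Forrester \cite{RF} obtained linear differential equations for the Jacobi resolvent at Dyson indices $1$, $2$ and $4$, by a method which applies to every positive even index. At index $2$ their equation has order three and depends polynomially on $n$, so the limit $n\to0$ is harmless. In the high temperature scaling limit the resolvent solves a Riccati equation \cite{FM}. One might therefore expect a linear equation, or at worst a Painlev\'e equation, at index $-2$.

We show that for non-negative integer edge charges there is no algebraic differential equation of any order or degree. This includes the first and the third model. It limits how far the formula of \cite{FLD} can be simplified: the sum over partitions cannot be reduced to a hypergeometric sum of fixed multiplicity, and its generating functions cannot be built from elementary, hypergeometric, elliptic or Painlev\'e functions. We know of no earlier result which excludes even a linear equation at Dyson index $-2$.

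Our theorems concern the numbers defined by the formula of \cite{FLD}. That they are the moments of the position of the extremum is the prediction of that paper, which we neither prove nor use.

\section{Models, method and main results}

\subsection{Moments of the position of the extremum}

Let $\beta$ be the inverse temperature, and put $\gamma=\beta^2$ and $\eps=1+\gamma$. The Dyson index is $-2\gamma$. The box in row $i$ and column $j$ of a Young diagram has \emph{content} $c=(j-1)+\gamma(i-1)$. In terms of arm and leg lengths, set
\begin{equation}\label{Omega}
\Omega_\lambda=\prod_{\square\in\lambda}\frac{1}{(\mathrm{arm}+1-\gamma\,\mathrm{leg})(\gamma\,\mathrm{leg}+\gamma-\mathrm{arm})}.
\end{equation}
A prime on a product over boxes means that the box $(1,1)$ is omitted. For $k\ge1$, the ``geometric'' form of the moment formula of \cite{FLD} reads
\begin{equation}\label{moments}
\langle y^k\rangle_{\beta,a,b,n}=(-1)^{k-1}\gamma k\sum_{|\lambda|=k}\Omega_\lambda\,
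{\prod_{\square\in\lambda}}'c\,(c-\gamma n)\prod_{\square\in\lambda}\frac{c+a+\eps-\gamma n}{c+a+b+2\eps-2\gamma n}.
\end{equation}
Here $a,b$ are the edge charges and $n$ is the number of replicas. The individual terms have poles at $\gamma=1$ which cancel in the sum (see \cite{FLD}, or \eqref{poly} below). The predicted moments of the position $y_m\in[0,1]$ of the extremum are
\[
M_k(a,b)=\langle y^k\rangle_{1,a,b,0},\qquad M_0=1.
\]
The three models correspond to the following parameters.
\begin{itemize}
\item GUE characteristic polynomial (GUE-CP): $a=b=(1+\beta^2)/2$, giving $M_k(1,1)$. The spectral variable is $x=1-2y$.
\item Log-correlated potential with background $-\bar a\ln y-\bar b\ln(1-y)$: $a=\beta\bar a$ and $b=\beta\bar b$, giving $M_k(\bar a,\bar b)$.
\item Fractional Brownian motion with $H=0$ (fBm0): $a=2n\beta^2$ and $b=0$, giving $M_k(0,0)$.
\end{itemize}
We study the two generating functions
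\[
F_{a,b}(z)=\sum_{k\ge0}M_k(a,b)\,z^k,\qquad E_{a,b}(z)=\sum_{k\ge0}M_k(a,b)\,\frac{z^k}{k!}.
\]

\subsection{Results}

A series is \emph{differentially transcendental} if it and its derivatives of all orders are algebraically independent over $\C(z)$. We can allow a much larger field of coefficients. Let $\mathcal Z=\bigcup_{D\ge1}\Z[1/D][[z]]$, and let $\mathbb K$ be the subfield of $\C((z))$ generated by $\C$ and $\mathcal Z$. It contains $\C(z)$ and every power series with integer coefficients.

\begin{theorem}\label{main}
Let $(a_1,b_1),\dots,(a_J,b_J)$ be pairs of non-negative integers whose sums $a_i+b_i$ are distinct. Then the series $F_{a_i,b_i}$ and their derivatives of all orders are algebraically independent over $\mathbb K$. The same holds for the series $E_{a_i,b_i}$. In particular, both generating functions are differentially transcendental for the GUE-CP and for the fBm0.
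\end{theorem}

Solutions of algebraic differential equations over $\C(z)$ are stable under field operations, differentiation, integration and composition. So, for these charges, neither the Stieltjes transform $z^{-1}F(1/z)$, nor the characteristic function $E(iz)$, nor the cumulant generating function $\ln E(z)$ can be obtained by such operations from elementary, hypergeometric, elliptic and Painlev\'e functions with fixed parameters. The case $J>1$ also excludes differential-difference equations of Toda type along the integer families $a=b$ and $b=0$.

\begin{corollary}\label{linear}
Let $a,b$ be non-negative integers.
\begin{enumerate}
\item[(i)] The sequence $M_k(a,b)$ satisfies no non-trivial linear recursion with coefficients polynomial in $k$.
\item[(ii)] A measure on $[0,1]$ with these moments cannot be given, outside a finite set, by a density which solves a non-trivial linear differential equation with polynomial coefficients.
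\end{enumerate}
\end{corollary}

The sum of a proper hypergeometric term over a fixed number of indices, with finitely many non-zero terms for each $k$, always satisfies a recursion as in (i) \cite{WZ}. Hence no such sum equals $M_k(a,b)$.

\begin{corollary}\label{generic}
Let $a_0,b_0$ be non-negative integers. Suppose that every polynomial with rational coefficients which vanishes at $(\beta,a,b,n)\in\C^4$ also vanishes at $(1,a_0,b_0,0)$. Then the ordinary and the exponential generating functions of \eqref{moments} are differentially transcendental.
\end{corollary}

This applies to the GUE-CP and the fBm0 when $n=0$ and $\beta$ is transcendental, and when $\beta=1$ and $n$ is transcendental. It applies to $M_k(a,b)$ when $a,b$ are algebraically independent, hence for almost all real charges, and when $a$ is transcendental and $b\in\{0,a\}$.

The last result is a quantitative lower bound on any formula valid for all charges. Throughout, a product over $rt\le k$ runs over ordered pairs of positive integers.

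\begin{theorem}\label{denominators}
The least common denominator of $M_1,\dots,M_k$, as rational functions of $a$ and $b$, is
\[
\prod_{rt\le k}(a+b+2+r+t).
\]
Its degree is $k\ln k+O(k)$.
\end{theorem}

\subsection{A derivation built from the large primes in the denominators}\label{method}

Our starting point is the table of moments in Appendix C of \cite{FLD}. For the fBm0 the denominators factor as follows:
\[
M_4=\frac{311}{2\cdot3\cdot5\cdot7^2},\qquad
M_6=\frac{100691}{2\cdot3^3\cdot5\cdot7^4},\qquad
M_8=\frac{774289013}{2^5\cdot3^3\cdot5^2\cdot7^4\cdot11^2}.
\]
A large prime $p$ first appears, squared, when $k$ is close to $p$. Arithmetic criteria for differential transcendence go back to Hurwitz \cite{Hur}; see \cite{KR} for a recent account. His criterion needs primes which grow faster than any power of $k$, so it does not apply here. We use instead the residues of $p^2M_k$ for $k$ near $p$.

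Call a rational number \emph{$p$-integral} if $p$ does not divide its denominator, and write $u\equiv v$ if $(u-v)/p$ is $p$-integral. We say that $f=\sum f_kz^k\in\Q((z))$ is \emph{admissible} if there are a constant $C\ge0$ and a series $\delta f\in\Q((z))$ such that
\begin{enumerate}
\item[(A1)] for all large primes $p$, every $f_k$ with $k<p-C$ is $p$-integral;
\item[(A2)] for each fixed $j\in\Z$ and all large primes $p$, one has $p^2f_{p+j}\equiv(\delta f)_j$.
\end{enumerate}
The series $\delta f$ is then unique. We shall see that $\delta$ is a derivation which commutes with $\theta=z\,d/dz$. It is an arithmetic analogue of the alien derivative of \'Ecalle \cite{Ec}, in the form used by Borinsky \cite{Bor}, which reads a new series from the large-order asymptotics of the coefficients.

\begin{theorem}\label{iterates}
Let $a,b$ be non-negative integers and $s=a+b+2$. Then $\delta^dF_{a,b}$ is defined and admissible for every $d\ge0$. For $d\ge1$ it has a pole at $z=0$ of order exactly $d(s+d)$.
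\end{theorem}

Section \ref{calc} proves Theorems \ref{denominators} and \ref{iterates}. The iterates of $\delta$ turn out to be sums over \emph{pairs} of partitions. Section \ref{trans} shows that quadratic growth of the pole order is incompatible with a differential equation, and Section \ref{other} treats other values of the parameters.

\section{Calculations with sums over partitions}\label{calc}

\subsection{Pairs of partitions}

We treat $\gamma$ as an indeterminate. Let
\[
S(u)=\frac{u(u-\eps)}{(u-1)(u-\gamma)},\qquad\text{so that}\quad S(-u)=S(u+\eps).
\]
Write $c(\lambda)$ for the set of contents of $\lambda$. Given two partitions $\mu,\nu$ and two variables $x_1,x_2$, put $X_1=x_1+c(\mu)$, $X_2=x_2+c(\nu)$, $X_{\mu\nu}=X_1\cup X_2$, and
\begin{equation}\label{Omega2}
\Omega_{\mu\nu}=\frac{\Omega_\mu\Omega_\nu\prod_{u\in X_1,\,v\in X_2}S(u-v)S(v-u)}
{\prod_{u\in X_1}(u-x_2)(u-x_2+\eps)\prod_{v\in X_2}(v-x_1)(v-x_1+\eps)}.
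\end{equation}
For a symmetric polynomial $f$ in $\ell$ variables define
\[
\Phi^{x_1,x_2}_\ell[f]=\sum_{|\mu|+|\nu|=\ell}\Omega_{\mu\nu}\,f(X_{\mu\nu}).
\]
This is Nekrasov's $U(2)$ instanton sum \cite{Nek}. It is symmetric in $x_1,x_2$. Its values at special points always mean values of the rational function, even if single terms are singular. For the rectangle $r\times t$ with $r$ rows and $t$ columns, set
\begin{equation}\label{rho}
\rho_{rt}=\frac{\Omega_{r\times t}}{\prod_{\square\in r\times t}(c+\eps)\ \prod'_{\square\in r\times t}c}.
\end{equation}

\begin{lemma}\label{nek}
Let $f$ be a symmetric polynomial in $\ell$ variables with integer coefficients.
\begin{enumerate}
\item[(i)] $\ell!\,\gamma^\ell\sum_{|\lambda|=\ell}\Omega_\lambda f(c(\lambda))$ belongs to $\Z[\gamma]$.
\item[(ii)] $\ell!\,\gamma^\ell\,\Phi^{x_1,x_2}_\ell[f]\prod_{rt\le\ell}\big[(x_2-x_1)^2-(r\gamma+t)^2\big]$ belongs to $\Z[\gamma,x_1,x_2]$.
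\item[(iii)] For $r,t\ge1$ with $rt\le\ell$, and $X_*=x_1+c(r\times t)$,
\[
\Res_{x_2=x_1+r\gamma+t}\Phi^{x_1,x_2}_\ell[f]=\rho_{rt}\,\Phi^{x_1+r\gamma,\,x_1+t}_{\ell-rt}\big[f(X_*\cup\,\cdot\,)\big].
\]
\end{enumerate}
\end{lemma}

The location of the poles and the residue formula are known. They are the gauge theory form of Zamolodchikov's recursion \cite{Zam}; see \cite{Pog,FL} and \cite[Section 3]{HJS}. We also need the integrality, so Appendix A gives a complete algebraic proof.

The factors of \eqref{Omega} which vanish at $\gamma=1$ come from the boxes with $\mathrm{arm}=\mathrm{leg}\pm1$. Counting these boxes in a rectangle, we find that the order of the pole of $\rho_{rt}$ at $\gamma=1$ is
\begin{equation}\label{order}
2\min(r,t)-1\quad\text{if }r\ne t,\qquad 2r-2\quad\text{if }r=t.
\end{equation}

We now place the moments in a family which is closed under taking residues. Let $\sigma$ be a variable, $A$ a parameter, and
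\[
w(u)=u^2(u+A)(\sigma-u),\qquad W(X)=\prod_{u\in X}w(u).
\]
For $\xi=i\gamma+j$ with integers $i,j\ge0$, write $|\xi|=i+j$. If $|\xi|\ge1$, define
\[
B^\xi_\ell(\sigma,\gamma)=\Phi_\ell^{\xi,\,\sigma-\xi}[W].
\]
For $\xi=0$ and $\ell\ge1$ this expression vanishes, because $w(0)=w(\sigma)=0$. In that case we replace $u^2$ by $(u+\tau)^2$ in $w$ and define $B^0_\ell$ as the coefficient of $\tau^2$. Only $\nu=\emptyset$ contributes, so $B^0_0=0$ and
\begin{equation}\label{B0}
B^0_\ell(\sigma,\gamma)=\sum_{|\lambda|=\ell}\Omega_\lambda\,{\prod_{\square\in\lambda}}'c^2\prod_{\square\in\lambda}\frac{c+A}{\sigma-c-\eps},\qquad \ell\ge1.
\end{equation}
Comparison with \eqref{moments} gives
\begin{equation}\label{MB}
M_k(a,b)=-k\,B^0_k(-s,1),\qquad A=a+2,\quad s=a+b+2,\quad k\ge1.
\end{equation}

By Lemma \ref{nek}, the poles of $B^\xi_\ell$ in $\sigma$ are simple and lie on the lines $\sigma=2\xi\pm(r\gamma+t)$ with $rt\le\ell$. We call them \emph{upper} and \emph{lower} poles according to the sign. Their residues are
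\begin{align}
\Res_{\sigma=2\xi+r\gamma+t}B^\xi_\ell&=\rho_{rt}\prod_{\square\in r\times t}w(\xi+c)\cdot B^{\xi+r\gamma}_{\ell-rt},\label{upper}\\
\Res_{\sigma=2\xi-r\gamma-t}B^\xi_\ell&=-\rho_{rt}\prod_{\square\in r\times t}w(\sigma-\xi+c)\cdot\Phi^{\xi-r\gamma,\,\xi-t}_{\ell-rt}[W].\label{lower}
\end{align}
The right-hand sides are evaluated on the polar line. On the line in \eqref{upper} one has $B^{\xi+r\gamma}=B^{\xi+t}$, by the symmetry of $\Phi$. For $\xi=0$ there are no lower poles, and \eqref{upper} holds with the factor $c^2$ of the box $(1,1)$ omitted.

\subsection{Denominators of the moments}

First consider \eqref{moments} with $\sigma=2\gamma n-a-b-\eps$ as a variable in place of $b$. We claim that
\begin{equation}\label{poly}
k!\,\gamma^k\,\langle y^k\rangle_{\beta,a,b,n}\prod_{rt\le k}(\sigma-r\gamma-t)\in\Z[\gamma,a,n,\sigma].
\end{equation}
A box $(r,t)$ of a partition of $k$ has $rt\le k$ and $c+\eps=r\gamma+t$, so the expression is a polynomial in $\sigma$. The primed product in \eqref{moments} is the elementary symmetric polynomial of degree $k-1$ in the $k$ numbers $c(c-\gamma n)$, one of which is zero. Hence Lemma \ref{nek}(i) applies to each coefficient of the expansion in $1/\sigma$, and \eqref{poly} follows.

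\begin{proof}[Proof of Theorem \ref{denominators}]
By \eqref{poly}, the stated product is a common denominator. To see that it is the least, fix $m$ with $2\le m\le k+1$. Let $e$ be the number of pairs $(r',t')$ with $r'+t'=m$ and $r't'\le k$. Among them choose $(r,t)$ with $r\le t$ and $rt$ maximal. Then $e=2r$ if $r<t$ and $e=2r-1$ if $r=t$. By \eqref{order}, $\rho_{rt}$ has a pole of order $e-1$ at $\gamma=1$.

The function
\[
P(\sigma,\gamma)=B^0_{rt}(\sigma,\gamma)\prod_{r't'\le rt}(\sigma-r'\gamma-t')
\]
is regular at $(m,1)$. By \eqref{upper}, on the line $\sigma=r\gamma+t$ it equals
\[
\rho_{rt}\,{\prod_{\square\in r\times t}}'c^2\prod_{\square\in r\times t}(c+A)(\sigma-c)\prod_{\substack{r't'\le rt\\(r',t')\ne(r,t)}}\big((r-r')\gamma+t-t'\big).
\]
The last product has a zero of order exactly $e-1$ at $\gamma=1$. The products over boxes do not vanish there for generic $A$. Thus $P(m,1)\ne0$, and by \eqref{MB} the moment $M_{rt}$ has a pole of order $e$ along $a+b+2+m=0$. The degree of the denominator is $\sum_{r\le k}\lfloor k/r\rfloor=k\ln k+O(k)$.
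\end{proof}

\subsection{Cancellation of the lower poles at $\beta=1$}

We need the whole family at the point $(\sigma,\gamma)=(-s,1)$. For integer charges, lower poles pass through this point. The next lemma shows that the zeros of $w$ neutralize them.

\begin{lemma}\label{regular}
Let $s\ge A\ge2$ be integers and $d=|\xi|\ge1$. Near $\eta=h=0$,
\[
B^\xi_\ell(-s+\eta,1+h)=\text{a holomorphic function}+\sum_q\frac{R_q(h)}{\eta-qh},
\]
where the sum is over finitely many integers $q$, and the $R_q$ are holomorphic and $O(h)$. They are $O(h^3)$ unless $d=1$ and $\ell=s+1$.
\end{lemma}

\begin{proof}
We use induction on $d$. Write $\xi=i\gamma+j$. By Lemma \ref{nek}(ii), the only polar lines through the point are the lower ones with $r+t=s+2d$. They are the distinct lines $\eta=(2i-r)h$. It suffices to bound the residues \eqref{lower}. Indeed, once these are holomorphic, subtracting the simple fractions leaves a rational function with no polar line through the origin.

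The factor $\sigma-u$ of $w$ contributes $\prod(\xi-c)$ to \eqref{lower}, and this vanishes identically if $r>i$ and $t>j$. So assume $r\le i$. The case $t\le j$ is the same with rows and columns exchanged. Then $r\le d$ and $t\ge s+d$, and $\rho_{rt}$ has a pole of order $2r-1$ at $h=0$.

At $h=0$ the rectangle has $r$ boxes of each content from $r-1$ to $t-1$, and at least one box of each content from $0$ to $s+2d-2$. The arguments of $w$ are $u=c-s-d$. The factor $\sigma-u$ vanishes for $c=d$, and the factor $u+A$ for $c=s+d-A$. Both values lie between $r-1$ and $t-1$, which gives $2r$ vanishing factors. The factor $u^2$ vanishes for $c=s+d$, which gives at least two more if $d\ge2$. Hence $\rho_{rt}\prod w$ is $O(h)$, and it is $O(h^3)$ if $d\ge2$.

It remains to bound the last factor in \eqref{lower}. If $r<d$, it is the restriction of $B^{\xi'}_{\ell-rt}$, with $\xi'=\xi-r\gamma$, to the line $\sigma=2\xi'+r\gamma-t$. This is not a polar line of $B^{\xi'}$, so the restriction is bounded by the induction hypothesis. If $r=d$, then $\xi=d\gamma$ and the factor is $\Phi^{0,\sigma}_{\ell-rt}[W]$. This equals $1$ if $\ell=rt$ and $0$ otherwise. For $d=1$ we have $rt=s+1$, so all residues vanish unless $\ell=s+1$.
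\end{proof}

From now on $a,b$ are non-negative integers, $A=a+2$ and $s=a+b+2$. The rational function
\[
g^d_\ell(\sigma)=B^\xi_\ell(\sigma,1)
\]
depends on $\xi$ only through $d=|\xi|$. We record two facts.
\begin{enumerate}
\item[(R1)] For $d\ge0$, the function $\ell!\,g^d_\ell(\sigma)$ is a polynomial with integer coefficients divided by a product of factors $\sigma-m'$, with integers $-s<m'\le2d+\ell+1$.
\item[(R2)] For $|\xi|\ge1$, the function $\partial_\gamma B^\xi_\ell(\sigma,1)$ has no pole at $\sigma=-s$, except for at most a simple pole when $|\xi|=1$ and $\ell=s+1$.
\end{enumerate}
For (R1), Lemma \ref{nek}(ii) gives such a form with $m'=2d\pm(r+t)$, where $r+t\le\ell+1$. There is no pole at any integer $-s'\le-s$, by Lemma \ref{regular} applied with $s'$ in place of $s$, or by \eqref{B0} if $d=0$. Cancelling monic factors preserves integrality. Fact (R2) follows by differentiating the formula of Lemma \ref{regular} at $h=0$.

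\subsection{Congruences}

With the Pochhammer symbol $(x)_d=x(x+1)\cdots(x+d-1)$, define the polynomial
\begin{equation}\label{Cd}
C_d(N)=(N-1)^2\left(\frac{(N)_d}{(d-1)!}\right)^2\frac{(N+1)_{d+A-1}}{(d+A-1)!}\,\frac{(N+2)_d}{(d+1)!},
\end{equation}
where the large bracket is read as $1$ for $d=0$. All its roots are at least $-(d+A-1)$. Therefore
\[
\alpha_d:=(-1)^{s+1}C_d(-s-2d-1)\ne0.
\]

\begin{proposition}\label{congruence}
Fix $d\ge0$. For a prime $p$ put $N=p-s-2d-1$.
\begin{enumerate}
\item[(i)] The number $g^d_\ell(-s)$ is $p$-integral for $\ell<N$.
\item[(ii)] Fix $e\ge0$ with $(d,e)\ne(0,s+1)$. For all large $p$,
\[
p^2g^d_{N+e}(-s)\equiv\alpha_d\,g^{d+1}_e(-s).
\]
\item[(iii)] In the excluded case $N+e=p$, and $p^2g^0_p(-s)$ is $p$-integral for all large $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\ell<N$, then $\ell<p$ and every $m'$ in (R1) satisfies $0<m'+s<p$. This proves (i).

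Now let $\ell=N+e$ with $p$ large, and put $m=p-s$. Then $p^2$ does not divide $\ell!$, and the only $m'$ in (R1) which is congruent to $-s$ is $m$.

\emph{Step 1: the principal part at $m$.} Take $\xi=d\gamma$ and $\gamma=1+h$. The polar lines of $B^\xi_\ell$ through $(m,1)$ are the upper ones with $r+t=N+1$ and $rt\le N+e$. Since $N$ is large, $(r,t)$ is $(1,N)$ or $(N,1)$. The two lines are $\sigma=m+q_1h$ and $\sigma=m+q_2h$, with $q_1=2d+1$ and $q_2=2d+N$. By \eqref{upper} the residues are $T_1(h)/h$ and $T_2(h)/h$, where
\begin{align*}
T_1(h)&=\Big[h\,\rho_{1N}\prod_{\square\in1\times N}w(\xi+c)\Big]\,B_e^{\xi+\gamma}(m+q_1h,1+h),\\
T_2(h)&=\Big[h\,\rho_{N1}\prod_{\square\in N\times1}w(\xi+c)\Big]\,B_e^{\xi+1}(m+q_2h,1+h).
\end{align*}
Both are holomorphic at $h=0$, by \eqref{order} and because $m$ exceeds all the poles at level $e$. The function $g^d_\ell$ has at most a double pole at $m$. Write its principal part as
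\[
\frac{\kappa_2}{(\sigma-m)^2}+\frac{\kappa_1}{\sigma-m}.
\]
Integrate $B^\xi_\ell$ and $(\sigma-m)B^\xi_\ell$ over a small circle around $m$, and let $h\to0$. This gives $T_1(0)+T_2(0)=0$ and
\begin{equation}\label{kappa}
\kappa_1=T_1'(0)+T_2'(0),\qquad \kappa_2=q_1T_1(0)+q_2T_2(0)=(1-N)\,T_1(0).
\end{equation}

\emph{Step 2: reduction to the principal part.} By (R1), $\ell!\,g^d_\ell(\sigma)=\phi(\sigma)/(\sigma-m)^2$, where $\phi$ is a ratio of integer polynomials whose denominator at $m$ is prime to $p$. So $\phi(m-p)-\phi(m)+p\,\phi'(m)$ is $p^2$ times a $p$-integral number. Dividing by $\ell!$ loses at most one factor $p$. Hence
\begin{equation}\label{reduce}
p^2g^d_\ell(-s)\equiv\kappa_2-p\,\kappa_1 .
\end{equation}

\emph{Step 3: the coefficient $\kappa_1$.} After cancelling $h$, each square bracket in $T_1,T_2$ is a ratio of products of linear functions of $h$ with integer coefficients. By \eqref{Omega} and \eqref{rho}, the constant terms in the denominator are non-zero and of modulus at most $N+1<p$. So the Taylor coefficients of both brackets are $p$-integral.

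For $\xi'=\xi+\gamma$ or $\xi+1$, and an integer $q$, we have
\[
B_e^{\xi'}(m+qh,1+h)=g_e^{d+1}(m)+h\big[q\,\partial_\sigma g_e^{d+1}(m)+\partial_\gamma B_e^{\xi'}(m,1)\big]+O(h^2).
\]
The three rational functions of $\sigma$ evaluated here do not depend on $p$. By (R1) and (R2) they have no pole at $-s$, apart from at most a simple pole of the third when $(d,e)=(0,s+1)$. Recall that $m=-s+p$. It follows that for large $p$ the number $\kappa_1$ is $p$-integral, except in that case, where $p\,\kappa_1$ is $p$-integral. Also $g_e^{d+1}(m)\equiv g_e^{d+1}(-s)$.

\emph{Step 4: the coefficient $\kappa_2$.} At $h=0$,
\[
h\,\rho_{1N}=\frac{(-1)^N}{N!\,(N-2)!\,(N+1)!\,(N-1)!},\qquad
\prod_{\square\in1\times N}w(d+c)=(d)_N^2\,(d+A)_N\,(d+2)_N.
\]
For $d=0$ the factor $(d)_N$ is replaced by $(N-1)!$. Thus \eqref{kappa} gives
\[
\kappa_2=(-1)^{N+1}C_d(N)\,g_e^{d+1}(m).
\]
Since $p$ is odd, $(-1)^{N+1}=(-1)^{s+1}$. Since $N\equiv-s-2d-1$, we get $\kappa_2\equiv\alpha_d\,g_e^{d+1}(-s)$. Parts (ii) and (iii) now follow from \eqref{reduce}.
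\end{proof}

\begin{proof}[Proof of Theorem \ref{iterates}]
Define the Laurent series
\[
G_d(z)=z^{-d(s+d)}\sum_{\ell\ge0}g^d_\ell(-s)\,z^\ell .
\]
Its coefficient of $z^{p+j}$ is $g^d_{N+e}(-s)$ with $e=j+(d+1)(s+d+1)$. So Proposition \ref{congruence} says that, for $d\ge1$, the series $G_d$ is admissible and $\delta G_d=\alpha_dG_{d+1}$.

By \eqref{MB}, $F_{a,b}=1-\theta G_0$. The operator $\theta$ multiplies the coefficient of $z^{p+j}$ by $p+j\equiv j$. Hence it preserves admissibility and commutes with $\delta$. It also supplies the extra factor $p$ needed at the exceptional index $j=0$ of part (iii). Therefore $F_{a,b}$ is admissible, and
\begin{equation}\label{deltad}
\delta^dF_{a,b}=-\alpha_0\alpha_1\cdots\alpha_{d-1}\,\theta G_d,\qquad d\ge1.
\end{equation}
Finally $g^d_0=1$ for $d\ge1$, and no $\alpha_i$ vanishes.
\end{proof}

\section{Absence of differential equations}\label{trans}

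\subsection{The ordinary generating function}

\begin{lemma}\label{leibniz}
The admissible series form a ring on which $\delta(fg)=g\,\delta f+f\,\delta g$. Every $f\in\mathcal Z$ is admissible, with $\delta f=0$.
\end{lemma}

\begin{proof}
Only products need an argument. Choose $C$ such that (A1) holds for $f$ and $g$, and neither has a pole of order greater than $C$. Then (A1) holds for $fg$ with the constant $2C$. In the sum $(fg)_{p+j}=\sum_kf_kg_{p+j-k}$, the terms with both indices below $p-C$ are $p$-integral. For large $p$ the other terms are $f_{p+i}g_{j-i}$ and $f_{j-i}g_{p+i}$, with $-C\le i\le j+C$. Multiplying by $p^2$ and using (A2) gives the product rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for the series $F$]
Write $F_i=F_{a_i,b_i}$, and suppose that the series $\theta^jF_i$ satisfy a non-zero polynomial relation over $\mathbb K$. Clear denominators and expand the complex constants in a basis over $\Q$. Since the $F_i$ have rational coefficients, we get a non-zero relation $P=0$ with coefficients in $\mathcal Z$. Choose such a $P$ of least total degree. Discard the $F_i$ which do not occur in it, and number the others so that $s=a_1+b_1+2$ is the largest of the $a_i+b_i+2$.

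Consider the linearized operators
\[
\mathcal L_i=\sum_j\frac{\partial P}{\partial(\theta^jF_i)}\,\theta^j,
\]
whose coefficients are power series. By the minimality of $P$ we have $\mathcal L_1\ne0$. So $\mathcal L_1=z^v\big(Q(\theta)+O(z)\big)$ for some integer $v\ge0$ and some non-zero polynomial $Q$.

Apply $\delta^d$, with $d\ge2$, to the relation. By Lemma \ref{leibniz}, $\sum_i\mathcal L_i\,\delta^dF_i$ is a sum of power series multiplied by products of at least two factors $\theta^j\delta^{d_l}F_i$, where $d_l\ge1$ and $\sum_ld_l=d$. By Theorem \ref{iterates}, such a product has a pole of order at most
\[
\sum_ld_l(s+d_l)\le ds+(d-1)^2+1\le d(s+d)-d.
\]
For $i\ne1$ the term $\mathcal L_i\,\delta^dF_i$ also has a pole of order at most $d(s-1+d)$. Thus $Y_d=\delta^dF_1$ satisfies
\begin{equation}\label{contra}
\mathcal L_1Y_d=O\big(z^{-d(s+d)+d}\big).
\end{equation}
But $Y_d$ has a pole of order exactly $d(s+d)$. For large $d$ we have $Q(-d(s+d))\ne0$, so $\mathcal L_1Y_d$ begins with a non-zero multiple of $z^{-d(s+d)+v}$. This contradicts \eqref{contra} once $d>v$.
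\end{proof}

\subsection{The exponential generating function}

Dividing the $k$-th coefficient by $k!$ adds a factor $p$ to its denominator when $k=p+j$ with $j\ge0$. This splits $\delta$ into two parts.

\begin{proof}[Proof of Theorem \ref{main} for the series $E$]
Consider the power series $f\in\Q[[z]]$ which satisfy (A1), and for which there are $\delta_+f\in\Q[[z]]$ and $\delta_-f\in z^{-1}\Q[z^{-1}]$ such that, for each fixed $j$ and all large $p$,
\[
p^3f_{p+j}\equiv(\delta_+f)_j\quad(j\ge0),\qquad p^2f_{p+j}\equiv(\delta_-f)_j\quad(j<0).
\]
We repeat the proof of Lemma \ref{leibniz}. For $j\ge0$ the terms with $i<0$ disappear after multiplication by $p^3$. For $j<0$ only terms with $i\le j$ occur, because the factors are power series. So these series form a ring, $\delta_+$ satisfies the product rule, and $\delta_-$ satisfies it modulo $\Q[[z]]$. Both maps commute with $\theta$ and vanish on $\mathcal Z$.

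For an admissible Laurent series $f$ put $\widehat f=\sum_{k\ge0}f_kz^k/k!$. By Wilson's theorem, $(p+j)!/p\equiv-j!$ for $j\ge0$, and $1/(p+j)!\equiv(-1)^j(-j-1)!$ for $j<0$. Hence $\widehat f$ lies in this ring, and
\[
\delta_+\widehat f=-\widehat{\delta f},\qquad \delta_-\widehat f=\sum_{j<0}(-1)^j(-j-1)!\,(\delta f)_j\,z^j .
\]
Since $E_{a,b}=\widehat F_{a,b}$, Theorem \ref{iterates} shows that $\delta_-\delta_+^{d-1}E_{a,b}$ has a pole of order exactly $d(a+b+2+d)$.

Suppose that there is a relation among the $\theta^jE_i$. Define $P$, $s$ and $\mathcal L_i$ as before, and apply $\delta_-\delta_+^{d-1}$. Modulo power series, $\sum_i\mathcal L_i\,\delta_-\delta_+^{d-1}E_i$ is a combination of the $\theta^j\delta_-\delta_+^{d'-1}E_i$ with $1\le d'<d$, whose coefficients are power series. These terms have poles of order at most $(d-1)(s+d-1)\le d(s+d)-d$. So \eqref{contra} holds for $Y_d=\delta_-\delta_+^{d-1}E_1$, and we reach the same contradiction.
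\end{proof}

\subsection{Recursions and densities}

\begin{proof}[Proof of Corollary \ref{linear}]
A recursion as in (i) is equivalent to a linear differential equation for $F_{a,b}$ with polynomial coefficients \cite{Sta}. For (ii), let $\mathcal P$ be the measure, viewed as a distribution on the line, and let $L$ be the differential operator. Then $L\mathcal P$ has finite support, so it is annihilated by multiplication by some non-zero polynomial $R$. The Laplace transform of $RL\mathcal P=0$ is a non-trivial linear differential equation with polynomial coefficients for $E_{a,b}(z)=\int e^{zy}\,\mathcal P(dy)$. Both conclusions contradict Theorem \ref{main}.
\end{proof}

\section{Other values of the parameters}\label{other}

\begin{proof}[Proof of Corollary \ref{generic}]
This is a standard specialization argument. Write $\pi=(\beta,a,b,n)$ and $\pi_0=(1,a_0,b_0,0)$. By hypothesis, a polynomial over $\Q$ which is non-zero at $\pi_0$ is non-zero at $\pi$. By \eqref{poly}, the moments are rational functions over $\Q$ whose denominators do not vanish at $\pi_0$. So they are defined at $\pi$.

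Take finitely many distinct monomials in $z$, the generating function and its derivatives. At $\pi_0$ they are linearly independent by Theorem \ref{main}. So the matrix of their Taylor coefficients has a maximal minor which is non-zero at $\pi_0$. This minor is also non-zero at $\pi$, and the monomials are linearly independent over $\C$ there.
\end{proof}

\section{Discussion and Conclusions}

\subsection{Numerical verification}

The congruences can be compared with the exact moments printed in \cite{FLD}. From \eqref{Cd} one finds $\alpha_0=(-1)^b(s+2)^2\binom{s}{a+1}$. For $a=b=0$ a direct computation gives $g^1_1(-2)=-3/2$ and $g^1_2(-2)=15/49$. So \eqref{deltad} yields
\[
\delta F_{0,0}=\frac{96}{z^3}-\frac{96}{z^2}+\frac{480}{49\,z}+\cdots,\qquad \delta F_{1,1}=-\frac{1080}{z^5}+\cdots .
\]
The following residues modulo $p$ are computed from the fractions in \cite{FLD}. Each agrees with the constant in the last column.
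\begin{center}
\begin{tabular}{l|cccc|c}
 & $p=7$ & $p=11$ & $p=13$ & $p=17$ & constant\\ \hline
fBm0, $p^2M_{p-3}$ & 5 & 8 & 5 & 11 & $96$\\
fBm0, $p^2M_{p-1}$ & -- & 8 & 9 & -- & $480/49$\\
GUE-CP, $p^2M_{p-5}$ & 5 & 9 & 12 & 8 & $-1080$
\end{tabular}
\end{center}
In the second row, $p=7$ divides the denominator of the constant, and the exact value of $M_{16}$ is not listed in \cite{FLD}. These checks play no part in the proofs.

\subsection{Conclusions}

For non-negative integer edge charges, the moment formula of \cite{FLD} cannot be summed by any algebraic differential equation. The obstruction is the infinite chain of series $G_1,G_2,\dots$ encoded in the denominators of the moments. Each of them is, up to a power of $z$, a Nekrasov function with four flavours and equal equivariant parameters. These series are differentially transcendental as well, since the proof of Theorem \ref{main} applies to $z^{d(s+d)}G_d$ with $s$ replaced by $s+2d$.

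Several questions remain open. For the density itself we have excluded only linear equations. We have not treated algebraic non-integer charges, algebraic $\beta<1$, or relations between series with the same total charge. In the Laguerre and Gaussian limits of \cite{FLD} the denominators disappear, so a different idea is needed there. Finally, our results leave room for formulae of other kinds, such as integrals involving Barnes functions or conformal blocks.

\section*{Appendix A: poles and residues of sums over pairs of partitions}
\addcontentsline{toc}{section}{Appendix A: poles and residues of sums over pairs of partitions}

We prove Lemma \ref{nek}. The two ingredients are Kerov's description of the addition of a box \cite{Ker} and the resulting loop equation, which is a version of Nekrasov's Dyson--Schwinger equation \cite{Nek2}.

\subsection*{The loop equation}

Let $K_\lambda(u)=u^{-1}\prod_{\square\in\lambda}S(u-c)$. The product telescopes. Its poles are simple and lie at the contents of the addable boxes. Its zeros are simple and lie at $c+\eps$ for the removable boxes.

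Add to $\lambda$ a box of content $c_0$. The new box contributes $1/\gamma$ to \eqref{Omega}. The factor of each other box in its row or column is multiplied by $\psi(c_0)\psi(c_0+\eps)$, where $\psi$ is defined as follows. For a box in the row, $\psi(u)=(u-c'-1)/(u-c')$, with $c'$ the content of the first box below that column of $\lambda$. For a box in the column, $\psi(u)=(u-c'-\gamma)/(u-c')$, with $c'$ the content of the first box to the right of that row of $\lambda$. The product of all the $\psi(u)$ telescopes to $(u-c_0)K_\lambda(u)$. Hence
\begin{equation}\label{addbox}
\frac{\Omega_{\lambda\cup\square}}{\Omega_\lambda}=\frac{\eps}{\gamma}\,K_\lambda(c_0+\eps)\Res_{u=c_0}K_\lambda(u).
\end{equation}

For any finite multiset $X$ put
\[
K_X(u)=\frac{\prod_{v\in X}S(u-v)}{(u-x_1)(u-x_2)},\qquad H_j(X)=[u^{-1}]\,\frac{u^j}{K_X(u+\eps)}\quad(j\ge0),
\]
where $[u^{-1}]$ extracts a coefficient of the expansion at infinity. The $H_j$ are symmetric polynomials in $X$ over $\Z[\gamma,x_1,x_2]$.

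For $X=X_{\mu\nu}$ we have $K_X(u)=K_\mu(u-x_1)K_\nu(u-x_2)$. By \eqref{Omega2} and $S(-u)=S(u+\eps)$, formula \eqref{addbox} remains true for $\Omega_{\mu\nu}$ when a box is added to either partition. One replaces $K_\lambda$ by $K_X$, and $c_0$ by the new element $v$ of $X$. Moreover
\[
\Res_{u=v}\frac{1}{K_{X\cup v}(u+\eps)}=\frac{\gamma}{\eps\,K_X(v+\eps)}.
\]
Writing $[u^{-1}]$ as the sum of the finite residues and matching terms, we obtain for $\ell\ge1$
\begin{equation}\label{loop}
\Phi_\ell[fH_j]=\Phi_{\ell-1}\Big[X\mapsto[u^{-1}]\,u^jK_X(u)f(X\cup u)\Big].
\end{equation}

The same equation holds for the sum over a single partition, with $u$ in place of $(u-x_1)(u-x_2)$. In that case $H_0=\ell\gamma$, because $1/S(u)=1+\gamma u^{-2}+O(u^{-3})$. The polynomial on the right of \eqref{loop} then has coefficients in $\Z[\gamma]$. Induction on $\ell$ proves part (i).

\subsection*{Poles and residues}

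By translation we may take $x_1=0$. We work over an algebraic closure $\Bbbk$ of $\Q(\gamma)$. By \eqref{Omega2}, a pole in $x_2$ can only lie at a point $x_*=r\gamma+t$ with $r,t\in\Z$. Fix such a point. Let $I_\ell$ be the ideal generated by the $H_j$ at $x_2=x_*$, in the ring of symmetric polynomials in $\ell\ge1$ variables over $\Bbbk$.

A common zero of $I_\ell$ is a multiset $X$ such that $1/K_X(u)$ is a polynomial, say $(u-x')(u-x'')$. Comparing zeros and poles gives
\[
(1-[1])(1-[\gamma])\sum_{v\in X}[v]=[0]+[x_*]-[x']-[x'']
\]
in the group ring of $(\Bbbk,+)$, whose unit is $1=[0]$. This ring has no zero divisors, so both sides are non-zero. The pairs $\{0,x_*\}$ and $\{x',x''\}$ agree modulo $\Z$ and modulo $\gamma\Z$, but they are not equal. This forces $\{x',x''\}=\{r\gamma,t\}$, and so
\[
\sum_{v\in X}[v]=\frac{1-[r\gamma]}{1-[\gamma]}\cdot\frac{1-[t]}{1-[1]}.
\]
Counting elements gives $\ell=rt$. By the Nullstellensatz, $I_\ell$ is the unit ideal for every $\ell\ne rt$.

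Suppose that the functional $\Phi_\ell$ has a pole at $x_*$ of higher order than $\Phi_{\ell-1}$. By \eqref{loop}, its leading Laurent coefficient is a non-zero functional which vanishes on $I_\ell$. This requires $\ell=rt$. Since $\Phi_0$ is regular, there is no pole at $x_*$ when $rt\le0$, and none for $\ell<rt$.

By the symmetry in $x_1,x_2$, it remains to treat $r,t\ge1$. For $\ell=rt$ the only zero of $I_\ell$ is $X_*=c(r\times t)$. Since $x_*\notin X_*$, the only pair with $X_{\mu\nu}=X_*$ at $x_2=x_*$ is $(r\times t,\emptyset)$. Its weight has a simple pole with residue $\rho_{rt}$, because $x_*-c-\eps$ runs over the contents of the rectangle when $c$ does.

Choose a symmetric polynomial $f_0$, with coefficients in $\Bbbk[x_2]$, which vanishes identically on all the other $X_{\mu\nu}$ and is non-zero at $X_*$ when $x_2=x_*$. A product of suitable differences of elementary symmetric polynomials has this property. The functional
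\[
f\mapsto\Phi_{rt}[f]-\Omega_{r\times t,\emptyset}\,f(X_*)
\]
vanishes on the multiples of $f_0$. It is regular at $x_*$ on the multiples of each $H_j$, by \eqref{loop} and because $H_j(X_*)$ vanishes at $x_*$. Since $f_0$ and $I_{rt}$ generate the unit ideal at $x_*$, this functional has no pole there. This proves (iii) for $\ell=rt$.

For $\ell>rt$ the order of the pole does not increase, so it is at most simple, and the residues satisfy \eqref{loop} at $x_2=x_*$. The right-hand side of (iii) is well defined, since we have shown that $x_2-x_1=t-r\gamma$ is not a pole. It satisfies the same equations, because $K_{X_*\cup X}$ formed with $(0,x_*)$ equals $K_X$ formed with $(r\gamma,t)$. As $I_\ell$ is the unit ideal, these equations determine level $\ell$ from level $\ell-1$. Part (iii) follows by induction.

Finally, the expression in (ii) is now known to be a polynomial in $x_2$. Expand $f(X_{\mu\nu})\,\Omega_{\mu\nu}/(\Omega_\mu\Omega_\nu)$ in powers of $1/x_2$. Each coefficient is a polynomial over $\Z[\gamma,x_1]$ which is symmetric separately in $c(\mu)$ and in $c(\nu)$. Apply (i) to $\mu$ and to $\nu$, and note that $|\mu|!\,|\nu|!$ divides $\ell!$. This proves (ii). \qed

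\end{document}
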